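\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Leading Impulse Response Recovery\\
via the Weighted Elastic Net Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the position of the zeros in the weighted Elastic Net
estimate of the impulse response of a stable linear system. Calafiore, Novara
and Taragna showed that, for an i.i.d.\ input and an explicit value of the
tradeoff parameter, the estimate vanishes beyond a prescribed index with
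probability tending to one. We give an elementary, self-contained proof.
Optimality in each single coordinate shows that the support is obtained by
thresholding the input-output sample correlations, up to an error controlled
by the sample autocorrelations of the input. One variance computation and the
law of large numbers then finish the argument. The proof needs no fourth
moment of the input, and it also shows that the constant in the theorem is
sharp.
\end{abstract}

\section{Introduction}

Estimators with an $\ell_1$ penalty, such as the Lasso \citep{Tib96} and the
Elastic Net \citep{ZH05}, return solutions with exact zeros. The usual
arguments for locating these zeros belong to two families. \emph{Certificate}
arguments solve the problem on a candidate support, invert the corresponding
block of the Gram matrix, and check that the resulting vector solves the full
problem \citep{Tro06,ZY06,Wai09}. \emph{Limit} arguments first establish the
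convergence of the estimate, through a theorem on minimizers of random convex
functions. Since a small entry need not be zero, the optimality conditions
are then used in a second step \citep{KF00,Zou06}.

In system identification, the zeros that matter are those in the tail of the
impulse response, because they lower the order of the model. The main theorem
of \citet{CNT16} guarantees this pattern for a weighted Elastic Net
criterion. We refer to that paper as CNT and use its arXiv version, where the
result is Theorem~4. Its proof, the only one we know of, is of the first
family. It invokes Theorem~8 of \citet{Tro06}, and verifies the hypothesis by
finding the limits of an exact recovery coefficient, defined through a
pseudo-inverse, and of a four-term expansion of a projected residual.

Here the theorem is proved without a certificate and without a convergence
theorem for the estimate. The optimization part is reduced to minimizing a
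parabola on a half-line, followed by one triangle inequality. No matrix is
inverted, no restricted problem is introduced, and neither duality nor
uniqueness of the minimizer is used. The only limit theorem needed is the weak
law of large numbers for i.i.d.\ variables. One hypothesis requires care. CNT
call the input and the noises uncorrelated, and use this word to factorize
certain mixed moments. We assume exactly those factorizations, and show by an
example that zero covariances alone would make the statement false.

The ingredients are classical, and the contribution lies in showing that they
suffice. The one-coordinate formula is the update of coordinate descent, see
equation~(8) in \citet{FHHT07}. Closest to our use of it is Section~3.2 of
\citet{DDR09}, where a thresholding fixed-point equation shows that Elastic
Net coefficients with large weights vanish. The splitting of the Gram matrix
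into the identity and an off-diagonal part, for sup-norm estimates, appears in
\citet{Lou08}. There the off-diagonal term is handled by a cone condition and
a restricted eigenvalue bound. We absorb it instead into the left-hand side,
as is customary for diagonally dominant matrices \citep{Var75}. Tests that
discard variables on the basis of their correlation with the output were
obtained by duality in \citet{EVR10}.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:setup} recalls
the model and the criterion. Section~\ref{sec:lrr} states two lemmas, the
theorem and two by-products. Section~\ref{sec:ex} gives two examples on the
role of the hypotheses. The proofs are collected in the Appendix, where
Sections~\ref{app:det}--\ref{app:main} form the complete proof of the theorem.

\section{Notation and preliminaries}\label{sec:not}

\subsection{Notation}

The entries of a vector $x$ are written $x_i$, or $[x]_i$ when the name of the
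vector already carries an index, and $\supp(x)\doteq\{i:x_i\neq0\}$. For a
matrix $M$ we let $\|M\|_\infty\doteq\max_i\sum_j|M_{ij}|$, so that
$\|Mx\|_\infty\le\|M\|_\infty\|x\|_\infty$.

\subsection{Convergence in probability}

We write $\xi_N\leadsto\xi$ if $\xi_N$ tends to the constant $\xi$ in
probability as $N\to\infty$. Finitely many such limits may be substituted in
any function that is continuous at the limit point. If
$\E|\xi_N|\le C\sqrt N$ for a constant $C$, then Markov's inequality shows
that $\xi_N/\sqrt N$ is bounded in probability, and hence that
$\xi_N/N\leadsto0$.

\section{Problem setup}\label{sec:setup}

\subsection{The measurement model}

A system with impulse response $h(1),h(2),\ldots$ is driven by a known input
$u(k)$ plus a perturbation $\delta_u(k)$, $k\in\mathbb Z$. Its output is
measured at $k=1,\ldots,N$ with additive noise $\delta_y(k)$. For $j\ge1$,
define the vectors $u_j,\delta_j,\delta_y\in\mathbb R^N$ by
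\[
[u_j]_k\doteq u(k+1-j),\qquad [\delta_j]_k\doteq\delta_u(k+1-j),\qquad
[\delta_y]_k\doteq\delta_y(k).
\]
The vector of measurements is then
\begin{equation}\label{eq:model}
y=\sum_{j=1}^\infty h(j)(u_j+\delta_j)+\delta_y .
\end{equation}
The variances of $u(k)$, $\delta_u(k)$ and $\delta_y(k)$ are $\nu^2>0$,
$\sigma_u^2\ge0$ and $\sigma_y^2\ge0$, and we put
$\kappa\doteq\nu/\sqrt{\nu^2+\sigma_u^2}$.

\subsection{The Elastic Net criterion}

Fix a length $q$ and weights $0<w_1\le\cdots\le w_q=1$. Let
$U\doteq[u_1\,\cdots\,u_q]$ and $d_i\doteq(\|u_i\|_2^2/N+\sigma_u^2)^{1/2}$.
For $\gamma>0$, the estimate $x^*\in\mathbb R^q$ of $h(1),\ldots,h(q)$ is a
minimizer of
\begin{equation}\label{eq:cost}
J_1(x)\doteq\frac1\gamma\|y-Ux\|_2^2+\frac{N\sigma_u^2}{\gamma}\|x\|_2^2
+\sqrt N\sum_{i=1}^q w_id_i|x_i| .
\end{equation}
This is criterion (14) of CNT, with the penalty $\|WT^{-1}x\|_1$ written out.
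Every statement about $x^*$ below applies to all minimizers at once.

\subsection{The criterion in normalized variables}

Suppose that all the $d_i$ are positive, and define, for $i,j\le q$,
\[
c_i\doteq\frac{u_i^\top y}{Nd_i},\qquad
M_{ij}\doteq\frac{u_i^\top u_j}{Nd_id_j}\ \ (i\ne j),\qquad M_{ii}\doteq0,
\qquad \lambda_i\doteq\frac{\gamma w_i}{2\sqrt N}.
\]
Expanding the square in \eqref{eq:cost} and setting $z_i\doteq d_ix_i$ gives
\begin{equation}\label{eq:norm}
\frac\gamma N J_1(x)=\frac{\|y\|_2^2}{N}+z^\top Mz
+\sum_{i=1}^q\bigl(z_i^2-2c_iz_i+2\lambda_i|z_i|\bigr).
\end{equation}
The coordinates interact only through $M$. We measure this interaction by
\[
\eta\doteq\|M\|_\infty,\qquad
\epsilon\doteq\frac{\eta}{1-\eta}\,\|c\|_\infty ,
\]
with $\epsilon\doteq\infty$ if $\eta\ge1$. In the degenerate case where some
$d_i$ vanishes, we set $c\doteq0$, $M\doteq0$ and $\epsilon\doteq\infty$.

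\section{Leading response recovery}\label{sec:lrr}

The theorem rests on two facts. Lemma~\ref{lem:det} says that the support of
$x^*$ is found by comparing $|c_i|$ with $\lambda_i$, up to the error
$\epsilon$. Lemma~\ref{lem:lim} gives the limits of $c$ and $\epsilon$.

\subsection{Preliminary results and assumptions}

The first lemma is deterministic, and is proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:det}
For any data and any $\gamma>0$,
\[
\{i:|c_i|-\epsilon>\lambda_i\}\ \subseteq\ \supp(x^*)\ \subseteq\
\{i:|c_i|+\epsilon>\lambda_i\}.
\]
\end{lemma}

The remaining results use the following hypotheses.

\begin{assumption}[Input and noises]\label{ass:noise}
\leavevmode
\begin{enumerate}
\item Each of $u(k)$, $\delta_u(k)$ and $\delta_y(k)$ is an i.i.d.\ sequence
with zero mean and finite variance.
\item The input is uncorrelated with the noises, in the following sense. Let
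$i,j\ge1$, let $v$ be $\delta_j$ or $\delta_y$, and let $\sigma_v^2$ be the
variance of an entry of $v$. Then
\begin{equation}\label{eq:unc}
\E\{[u_i]_kv_k\,[u_i]_lv_l\}=
\begin{cases}\nu^2\sigma_v^2&\text{if }k=l,\\ 0&\text{if }k\ne l.\end{cases}
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}[Stability]\label{ass:stab}
There are $L>0$ and $\rho\in(0,1)$ with $|h(i)|\le L\rho^{i-1}$ for all
$i\ge1$.
\end{assumption}

In particular $\|h\|_1\doteq\sum_j|h(j)|$ is finite, so the series
\eqref{eq:model} converges absolutely with probability one.

\begin{remark}\label{rem:unc}
Condition \eqref{eq:unc} holds whenever the input sequence is independent of
each noise sequence. Its two cases are the identities that CNT draw from the
words ``mutually uncorrelated'' in their Appendix~A.3. They do not follow from
zero covariances alone, and neither does the theorem
(Section~\ref{sec:ex1}). CNT also assume that $\E\{u(k)^4\}<\infty$ and that
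the two noises are uncorrelated with each other. We need neither condition.
\end{remark}

\begin{lemma}\label{lem:lim}
Under Assumptions~\ref{ass:noise} and~\ref{ass:stab}, we have
$\epsilon\leadsto0$ and $c_i\leadsto\nu\kappa h(i)$ for $i=1,\ldots,q$.
\end{lemma}

The proof is given in Appendix~\ref{app:lim}.

\subsection{Main results}

\begin{theorem}[Calafiore, Novara and Taragna]\label{thm:main}
Under Assumptions~\ref{ass:noise} and~\ref{ass:stab}, fix $1\le n\le q$ and
$\mu>1$, and take
\begin{equation}\label{eq:gamma}
\gamma=2\mu w_n^{-1}L\rho^n\nu\kappa\sqrt N .
\end{equation}
For every $\beta\in(0,1)$ there is a finite $N_\beta$ such that
\[
\Prob\bigl\{\supp(x^*)\subseteq\{1,\ldots,n\}\bigr\}\ge1-\beta
\qquad\text{for all }N\ge N_\beta .
\]
\end{theorem}

Appendix~\ref{app:main} deduces the theorem from Lemma~\ref{lem:lim} and the
second inclusion in Lemma~\ref{lem:det}. The first inclusion also tells which
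coefficients survive.

\begin{corollary}[Limiting support]\label{cor:supp}
Under Assumptions~\ref{ass:noise} and~\ref{ass:stab}, let $\gamma$ be given by
\eqref{eq:gamma} with any $\mu>0$, and let $i\le q$. The probability that
$i\in\supp(x^*)$ tends to one if $|h(i)|>\mu L\rho^nw_i/w_n$, and to zero if
$|h(i)|<\mu L\rho^nw_i/w_n$.
\end{corollary}

This is proved in Appendix~\ref{app:supp}. Taking unit weights,
$h(j)=L\rho^{j-1}$ and $i=n+1\le q$ shows that Theorem~\ref{thm:main} fails
for every $\mu<1$. When the impulse response is finite (FIR), a much smaller
tradeoff parameter is enough.

\begin{corollary}[FIR systems]\label{cor:fir}
Under Assumption~\ref{ass:noise}, let $n\le q$ and suppose that $h(i)=0$ for
all $i>n$. If $\gamma=\gamma_N\to\infty$, however slowly, then
$\Prob\{\supp(x^*)\subseteq\{1,\ldots,n\}\}\to1$.
\end{corollary}

The proof is in Appendix~\ref{app:fir}. Corollary~6 of CNT asserts this
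conclusion for every constant $\gamma>0$, but Section~\ref{sec:ex2} shows that
a constant does not suffice.

\begin{remark}\label{rem:erg}
Theorem~\ref{thm:main} also holds with zero covariances between input and
noise samples in place of \eqref{eq:unc}, provided that the three sequences
are jointly stationary and ergodic. Indeed, Birkhoff's theorem states that the
averages of an integrable stationary ergodic sequence converge almost surely
to its mean. Applied to $u(k+1-i)u(k+1-j)$ and $u(k+1-i)y(k)$, it gives the
limits of Lemma~\ref{lem:lim} almost surely. The argument of
Appendix~\ref{app:main} then shows that, with probability one,
$\supp(x^*)\subseteq\{1,\ldots,n\}$ for all sufficiently large $N$.
\end{remark}

\section{Examples}\label{sec:ex}

In both examples the $u(k)$ are independent uniform signs, $\delta_u=0$,
$q=2$, $n=1$ and $w_1=w_2=1$. The system has $h(1)=1$ and $h(i)=0$ for $i>1$.
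Thus $y=u_1+\delta_y$, $\nu=\kappa=d_1=d_2=1$ and $\eta=|M_{12}|$. Moreover
$\E\{N\eta^2\}=1$, by the case $v=u_2$ of \eqref{eq:var} below, which involves
only the input.

\subsection{Zero covariances are not enough}\label{sec:ex1}

Let $S$ be one uniform sign, independent of the input, and let
$\delta_y(k)=Su(k-1)$. Then $\delta_y(k)$ is an i.i.d.\ sequence of uniform
signs, and $\E\{u(k)\delta_y(l)\}=0$ for all $k,l$. Take $L=1$, $\rho=1/4$ and
$\mu=2$ in \eqref{eq:gamma}, so that $\lambda_2=1/2$. Since $y=u_1+Su_2$, we
have $c_1=1+SM_{12}$ and $c_2=S+M_{12}$. Hence $|c_2|-\epsilon\leadsto1$, and
Lemma~\ref{lem:det} gives $2\in\supp(x^*)$ with probability tending to one.

\subsection{A constant tradeoff parameter is not enough}\label{sec:ex2}

Let the noise be i.i.d.\ standard Normal and independent of the input, and fix
$\gamma>0$. The variable $g\doteq u_2^\top\delta_y/\sqrt N$ is standard Normal
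and independent of the input, and $c_2=M_{12}+g/\sqrt N$. Markov's inequality
gives $\Prob\{\sqrt N\eta\le2\}\ge3/4$. Since $\|c\|_\infty\leadsto1$ and
$\eta\leadsto0$, we also have $\epsilon\le2\eta$ with probability tending to
one. When both events occur, $\sqrt N(|c_2|-\epsilon)\ge|g|-6$, whereas
$\sqrt N\lambda_2=\gamma/2$. By Lemma~\ref{lem:det},
\[
\liminf_{N\to\infty}\Prob\{2\in\supp(x^*)\}
\ge\tfrac34\,\Prob\{|g|>6+\gamma/2\}>0 .
\]

\section{Conclusions}

Under an i.i.d.\ input, the coordinates of the weighted Elastic Net criterion
decouple as the number of data grows. In the limit, each coefficient is kept
or discarded by comparing $|h(i)|$ with its own threshold. The choice
\eqref{eq:gamma} places the thresholds for $i>n$ above the bound $L\rho^n$,
which explains the recovery of the leading response. As in CNT, the length $q$
is held fixed. The argument uses the diagonal dominance of the normalized Gram
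matrix, so it does not cover general colored inputs.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}

The claim is trivial if $\epsilon=\infty$, so assume that all $d_i>0$ and
$\eta<1$. Put $z_i\doteq d_ix_i^*$ and $r\doteq c-Mz$. Replace $z_i$ by a
variable $t$ and keep the other coordinates fixed. Since $M$ is symmetric with
zero diagonal, \eqref{eq:norm} becomes a constant plus
\[
t^2-2r_it+2\lambda_i|t| .
\]
For a given modulus $s=|t|$, the best choice of sign gives
$s^2-2(|r_i|-\lambda_i)s$. Minimizing over $s\ge0$, and recalling that $t=z_i$
is optimal, we obtain
\[
|z_i|=\max\{|r_i|-\lambda_i,\,0\}.
\]
Thus $\supp(x^*)=\{i:|r_i|>\lambda_i\}$ and $\|z\|_\infty\le\|r\|_\infty$.
The latter inequality gives
\[
\|r-c\|_\infty=\|Mz\|_\infty\le\eta\|r\|_\infty
\le\eta\|r-c\|_\infty+\eta\|c\|_\infty .
\]
Therefore $\|r-c\|_\infty\le\epsilon$, and both inclusions follow. \qed

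\subsection{Proof of Lemma~\ref{lem:lim}}\label{app:lim}

Fix $i\le q$. Let $v$ be $\delta_y$, any $\delta_j$, or any $u_j$ with
$j\neq i$, and let $\sigma_v^2$ be the variance of its entries. Then
\begin{equation}\label{eq:var}
\E\{(u_i^\top v)^2\}=N\nu^2\sigma_v^2,
\qquad\text{and so}\qquad \E|u_i^\top v|\le\nu\sigma_v\sqrt N .
\end{equation}
For the noise vectors, this is \eqref{eq:unc} summed over $k$ and $l$. For
$v=u_j$, the inner product is the sum of $u(m)u(m-|i-j|)$ over $N$ consecutive
values of $m$. Each term has second moment $\nu^4$. The product of two
distinct terms has mean zero, because its latest input sample occurs only once
and is independent of the other factors. This proves \eqref{eq:var}.

Now multiply \eqref{eq:model} by $u_i^\top$, and apply \eqref{eq:var} to every
term except $h(i)\|u_i\|_2^2$:
\begin{equation}\label{eq:cross}
\E\bigl|u_i^\top y-h(i)\|u_i\|_2^2\bigr|
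\le\nu\bigl((\nu+\sigma_u)\|h\|_1+\sigma_y\bigr)\sqrt N .
\end{equation}
The law of large numbers for the i.i.d.\ variables $u(k)^2$ gives
$\|u_i\|_2^2/N\leadsto\nu^2$. Together with Markov's inequality,
\eqref{eq:var} and \eqref{eq:cross}, this yields
\[
d_i\leadsto\nu/\kappa>0,\qquad u_i^\top u_j/N\leadsto0\ \ (j\ne i),\qquad
u_i^\top y/N\leadsto\nu^2h(i).
\]
Hence $c_i\leadsto\nu\kappa h(i)$ and $\eta\leadsto0$, and consequently
$\epsilon\leadsto0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Under \eqref{eq:gamma}, the threshold $\lambda_i=\mu\nu\kappa L\rho^nw_i/w_n$
does not depend on $N$. For $n<i\le q$, Lemma~\ref{lem:lim} and
Assumption~\ref{ass:stab} give
\[
|c_i|+\epsilon\ \leadsto\ \nu\kappa|h(i)|\ \le\ \nu\kappa L\rho^n\ <\ \lambda_i ,
\]
where the last step uses $\mu>1$ and $w_i\ge w_n$. So, with probability
tending to one, $|c_i|+\epsilon<\lambda_i$ for all of these finitely many
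indices. On that event, Lemma~\ref{lem:det} gives
$\supp(x^*)\subseteq\{1,\ldots,n\}$. \qed

\subsection{Proof of Corollary~\ref{cor:supp}}\label{app:supp}

By Lemma~\ref{lem:lim}, both $|c_i|-\epsilon$ and $|c_i|+\epsilon$ tend in
probability to $\nu\kappa|h(i)|$. This limit is above the constant
$\lambda_i=\mu\nu\kappa L\rho^nw_i/w_n$ in the first case, and below it in the
second. Lemma~\ref{lem:det} gives the two claims. \qed

\subsection{Proof of Corollary~\ref{cor:fir}}\label{app:fir}

An FIR system satisfies Assumption~\ref{ass:stab}, so Appendix~\ref{app:lim}
applies. By \eqref{eq:var}, $\sqrt N\eta$ is bounded in probability, and hence
so is $\sqrt N\epsilon$. For $n<i\le q$ we have $h(i)=0$, so $\sqrt Nc_i$ is
bounded in probability by \eqref{eq:cross}. On the other hand,
$\sqrt N\lambda_i=\gamma_Nw_i/2\to\infty$. Thus $|c_i|+\epsilon<\lambda_i$ for
all these $i$ with probability tending to one, and Lemma~\ref{lem:det}
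applies. \qed

\end{document}
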